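# Testing linear hypotheses in high-dimensional regressions with exchangeable errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Jiang, Yao and Zheng proved that, for Gaussian errors, the logarithm of Wilks' $\Lambda$ is asymptotically normal when the numbers of responses and of tested regressors grow with the sample size $n$. We determine exactly how far the Gaussian assumption can be relaxed for nearly balanced designs, that is, when the squared deviations of the leverages from their mean add up to $O(\sqrt n)$. The errors are only assumed exchangeable, with no moments and no independence between coordinates. Let $Q$ be the projection onto the row space of the error matrix. The normal-theory limit holds for all nearly balanced designs if and only if the error matrix has full rank with probability tending to one and
$$\sum_i(Q_{ii}-p/n)^2=o_P(\sqrt n),\qquad \sum_{i\ne j}Q_{ij}^4=o_P(n),\qquad \sum_{i\neq j}Q_{ij}=o_P(n).$$
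The order $\sqrt n$ in the condition on the design cannot be increased. The result covers all centred log-concave errors and, in models with an intercept, tolerates $o(\sqrt n)$ outliers of arbitrary size. For the multiple sample test the conditions involve only observable quantities.

## 1. Introduction

Multivariate linear models are often fitted with numbers of responses and regressors that are sizeable fractions of the sample size. Classical tests then behave poorly, as Bai and Saranadasa (1996) showed for two samples. For the general linear hypothesis, Bai, Jiang, Yao and Zheng (2013, Theorem 3.1) derived a corrected likelihood ratio test from Zheng's (2012) central limit theorem for Fisher matrices. Their reduction to a Fisher matrix needs Gaussian errors. They conjectured that the limit persists for other errors after a kurtosis correction.

He, Jiang, Wen and Xu (2021) extended the Gaussian theory to a wider range of dimensions. The closest non-Gaussian results assume that the coordinates become independent after a linear transformation. In that model Dörnemann (2023) treats likelihood ratio tests for covariance matrices, and Li, Aue and Paul (2020) treat linear hypotheses with a fixed number of regressors. Li, Pan and Zhou (2026) study Hotelling's $T^2$, which has one regressor. For symmetric i.i.d. entries they prove that its normal-theory calibration is valid exactly when the diagonal of the row-space projection concentrates.

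This paper allows many regressors and arbitrary dependence between the coordinates. Consider the model
$$\mathbf x_i=\mathbf B\mathbf z_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\mathbf x_i\in\mathbb R^p$ and $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_n)$ is a deterministic $q\times n$ matrix of rank $q$. Split $\mathbf B=(\mathbf B_1,\mathbf B_2)$ into $q_1$ and $q_2\ge0$ columns. The null hypothesis is $\mathbf B_1=\mathbf B_1^*$.

All projections below are orthogonal. Let $H$, $H_2$ and $Q$ project $\mathbb R^n$ onto the row spaces of $\mathbf Z$, of its last $q_2$ rows, and of $\mathbf E=(\varepsilon_1,\dots,\varepsilon_n)$. Under the null, Wilks' statistic is
$$\Lambda_n=\frac{\det\mathbf E(I-H)\mathbf E^\top}{\det\mathbf E(I-H_2)\mathbf E^\top}=\frac{\det(I-HQ)}{\det(I-H_2Q)}.\tag{1.1}$$
We assume throughout that
$$p/n\to y\in(0,1),\qquad \liminf q_1/n>0,\qquad \limsup\,(p+q)/n<1.\tag{1.2}$$
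With $\psi$ the digamma function, put
$$\mu_n=\sum_{j=1}^p\Big\{\psi\Big(\frac{n-q_2-j+1}2\Big)-\psi\Big(\frac{n-q-j+1}2\Big)\Big\},\qquad 
\sigma_n^2=2\log\frac{(n-q)(n-q_2-p)}{(n-q_2)(n-q-p)},$$
$$T_n=(-\log\Lambda_n-\mu_n)/\sigma_n .$$
We set $T_n=\infty$ if $\mathbf E(I-H)\mathbf E^\top$ is singular.

For Gaussian errors, $\Lambda_n$ is a product of independent $\mathrm{Beta}((n-q-j+1)/2,\,q_1/2)$ variables, $1\le j\le p$ (Anderson, 2003, §8.4). Lyapunov's theorem then gives $T_n\Rightarrow\mathcal N(0,1)$. This is the theorem of Bai et al. (2013) with an asymptotically equivalent normalisation. We ask for which errors it remains true.

For a projection $P$ define
$$D(P)=\sum_i(P_{ii}-n^{-1}\operatorname{tr}P)^2 .$$
A sequence of designs satisfying (1.2) is *nearly balanced* if $D(H)+D(H_2)=O(\sqrt n)$. Complete factorial layouts with equal replication have $D(H)=D(H_2)=0$. The idea that equal leverages protect a test against non-normality is due to Box and Watson (1962) and, for several responses, to Mardia (1971). They computed permutation moments of trace statistics. Here the statistic is singular when the two row spaces meet, and its centring, which has order $n$, must be correct up to $o(1)$.

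In §2 we state a comparison theorem for randomly permuted projections. In §3 we deduce necessary and sufficient conditions on exchangeable errors, show that the class of designs cannot be enlarged, and give examples. In particular, nearly balanced designs need no kurtosis correction. The multiple sample test is treated in §4, and the technical proofs are in §5. All results concern the null distribution in the regime (1.2).

## 2. A comparison theorem for linear statistics of permuted projections

Let $P,Q$ be projections and let the columns of $U$ be an orthonormal basis of the range of $Q$. For a function $f$ on $[0,1]$, write
$$\mathcal L(f;P,Q)=\operatorname{tr}f(U^\top PU).$$
Let $\pi$ be a uniform random permutation and $Q^\pi=(Q_{\pi(i)\pi(j)})$. Our main estimate is the following.

**Proposition 2.1.** *There is an absolute integer $m$ with the following property. Let $P,Q,\hat Q$ be deterministic projections such that $\operatorname{rank}Q=\operatorname{rank}\hat Q$ and $D(P),D(Q),D(\hat Q)\le K\sqrt n$. Then*
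$$\mathbb E\big|\mathcal L(f;P,Q^\pi)-\mathbb E\mathcal L(f;P,\hat Q^\pi)\big|\le C_K\|f\|_{C^m[0,1]}.$$

Let $\mathcal Q_n(\delta)$ be the set of projections $Q$ of rank $p$ with
$$D(Q)\le\delta\sqrt n,\qquad \sum_{i\ne j}Q_{ij}^4\le\delta n,\qquad \Big|\sum_{i\ne j}Q_{ij}\Big|\le\delta n .$$

**Theorem 2.1.** *Let $p/n\to y$ and $\delta_n\to0$. Let $P_1,P_2$ be projections with $D(P_1)+D(P_2)=O(\sqrt n)$, and let $f_1,f_2\in C^\infty[0,1]$ be real. Put*
$$\varphi(Q)=\mathbb E\exp\{\mathrm i\mathcal L(f_1;P_1,Q^\pi)+\mathrm i\mathcal L(f_2;P_2,Q^\pi)\}.$$
*Then $\varphi(Q)-\varphi(\hat Q)\to0$ uniformly over $Q,\hat Q\in\mathcal Q_n(\delta_n)$.*

The first-order theory of permutation invariant matrices was developed by Au, Cébron, Dahlqvist, Gabriel and Male (2021), and Imbert (2026) gives rates of convergence. Theorem 2.1 concerns traces that are not divided by $n$.

We shall also use an elementary stability property. Since $D(P)=\min_c\sum_i(P_{ii}-c)^2$ and $\|Q-\hat Q\|\le1$,
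$$D(\hat Q)\le2D(Q)+2\|Q-\hat Q\|_F^2,\qquad \sum_{i\ne j}\hat Q_{ij}^4\le8\sum_{i\ne j}Q_{ij}^4+8\|Q-\hat Q\|_F^2.\tag{2.1}$$
If two matrices differ by a matrix of rank $k$, their row spaces share a subspace of codimension at most $k$ in each. Their row-space projections therefore satisfy $\|Q-\hat Q\|_F^2\le2k$.

The next two lemmas will give the converse statements.

**Lemma 2.1.** *Let $A$ and $V$ be possibly random projections of ranks $r$ and $k=O(\sqrt n)$. Let $W$ project onto the span of the range of $V$ and of $s-k$ independent standard Gaussian vectors, independent of $(A,V)$. Assume that $r/n$, $s/n$ and $1-(r+s)/n$ are bounded away from zero. Let $\mu_n,\sigma_n$ correspond to $(p,q_1,q_2)=(r,s,0)$, or equivalently to $(s,r,0)$. If*
$$(-\log\det(I-AW)-\mu_n)/\sigma_n\Rightarrow\mathcal N(0,1),$$
*then $\det(I-AV)\binom nk/\binom{n-r}k\to1$ in probability.*

**Lemma 2.2.** *Let $N$ be a possibly random projection of rank $m$, with $\liminf m/n>0$. Let $S$ be an independent uniform subset of $\{1,\dots,n\}$ of size $k=o(n)$, and $N[S]$ the corresponding principal submatrix. If $\det N[S]\binom nk/\binom mk\to1$ in probability, then*
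$$kD(N)/n\le3k^2/n+o_P(1).$$
*If moreover $kD(N)/n=o_P(1)$, then $\max_{i\ne j\in S}|N_{ij}|=o_P(1)$.*

## 3. Testing a general linear hypothesis with exchangeable errors

### 3.1. When the corrected test is valid

The errors are *exchangeable* if the law of $\mathbf E$ is invariant under permutations of its columns. This law may depend on $n$. We write (E) for the following four conditions together:

- **(E0)** $\mathbb P(\operatorname{rank}\mathbf E=p)\to1$;
- **(E1)** $D(Q)=o_P(\sqrt n)$;
- **(E2)** $\sum_{i\ne j}Q_{ij}^4=o_P(n)$;
- **(E3)** $\sum_{i\ne j}Q_{ij}=o_P(n)$.

**Theorem 3.1.** *Let $p/n\to y\in(0,1)$ and let the errors be exchangeable. Then $T_n\Rightarrow\mathcal N(0,1)$ under the null for every nearly balanced sequence of designs if and only if* (E) *holds.*

Gaussian errors have $D(Q)=O_P(1)$, so (E1) allows much greater dispersion than normality does. Condition (E3) says that $\mathbf 1^\top Q\mathbf 1/n\to y$, and takes the place of zero mean. No lower bound on eigenvalues is assumed.

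*Proof of sufficiency.* Let $\hat Q$ be the row-space projection of a standard Gaussian $p\times n$ matrix $\hat{\mathbf E}$. It satisfies (E) by Proposition 3.1(ii) below, whose proof does not use the present theorem. Choose $\delta_n\to0$ such that $Q$ and $\hat Q$ lie in $\mathcal Q_n(\delta_n)$ with probability tending to one. Both laws are permutation invariant. By Theorem 2.1, for smooth $f_1,f_2$, the characteristic function of
$$\mathcal L(f_1;H,Q)+\mathcal L(f_2;H_2,Q)\tag{3.1}$$
changes by $o(1)$ at each point when $Q$ is replaced by $\hat Q$.

In the Gaussian case,
$$1-\|\hat U^\top H\hat U\|\ge\frac{\lambda_{\min}(\hat{\mathbf E}(I-H)\hat{\mathbf E}^\top)}{\lambda_{\max}(\hat{\mathbf E}\hat{\mathbf E}^\top)}.$$
By (1.2) and the convergence of extreme Wishart eigenvalues, the right side exceeds some constant $2c>0$ with probability tending to one. Take a smooth $\chi\ge0$ equal to $0$ on $[0,1-2c]$ and to $1$ on $[1-c,1]$. Then $\mathcal L(\chi;H,\hat Q)=o_P(1)$, and the comparison gives $\mathcal L(\chi;H,Q)=o_P(1)$. Hence, with probability tending to one,
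$$U^\top H_2U\preceq U^\top HU\preceq(1-c)I .$$

Let $f$ be smooth and equal to $-\log(1-t)$ on $[0,1-c]$. With $f_1=f$ and $f_2=-f$, the variable (3.1) equals $-\log\Lambda_n$ with probability tending to one, for both error laws. As $\sigma_n$ is bounded above and away from zero, the Gaussian limit carries over.

*Proof of necessity.* Since $T_n$ is finite with probability tending to one, (E0) holds, and we may condition on $\operatorname{rank}\mathbf E=p$. Take $q_2=0$ and $q=\lfloor(n-p)/2\rfloor$. Choosing a nearly worst design for each $n$ shows that, for fixed $K$, the convergence is uniform over designs with $D(H)\le K\sqrt n$. It therefore holds for random designs that are independent of the errors and obey this bound with probability tending to one.

The projection $W$ of Lemma 2.1, with $s=q$ and $V$ independent of the errors, is such a design. Indeed, it is within squared Frobenius distance $2k$ of a uniformly distributed projection. The diagonal entries of the latter have variance $O(1/n)$, so (2.1) applies. Lemma 2.1 with $A=Q$ now gives
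$$\det(I-QV)\binom nk\Big/\binom{n-p}k\to1\quad\text{in probability.}$$
The choice $V=\mathbf 1\mathbf 1^\top/n$ yields (E3).

Next let $V$ project onto the coordinates in a uniform random set $S$ of size $k=\lceil\delta\sqrt n\rceil$. Lemma 2.2 with $N=I-Q$ gives $D(Q)/\sqrt n\le3\delta+o_P(1)$. As $\delta>0$ is arbitrary, (E1) follows.

Finally take $k=\lceil\sqrt n\rceil$. By (E1) and Lemma 2.2,
$$\max_{i\ne j\in S}|Q_{ij}|=o_P(1).\tag{3.2}$$
Join $i\ne j$ when $|Q_{ij}|>\delta$. This graph has degrees at most $\delta^{-2}$. If it has at least $cn$ edges, it contains at least $c\delta^2n/2$ disjoint ones. Given $Q$, the number $Z$ of these that lie in $S$ has mean $\nu$ bounded away from zero and second moment at most $\nu+\nu^2$. Thus $\mathbb P(Z>0\mid Q)\ge\nu/(1+\nu)$. By (3.2), the graph has $o_P(n)$ edges. Hence $\sum_{i\ne j}Q_{ij}^4\le\delta^2n+o_P(n)$ for every $\delta>0$, which is (E2). ∎

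**Remark 3.1.** Suppose that $H_2\mathbf 1=\mathbf 1$ and that the centred errors $\varepsilon_i-\bar\varepsilon$ span $\mathbb R^p$ with probability tending to one. Then (E1) and (E2) suffice. To see this, replace $\varepsilon_i$ by $\varepsilon_i-\bar\varepsilon+te_1$. As $t$ runs over $[0,\infty)$, the new value of $\mathbf 1^\top Q\mathbf 1/n$ increases from $0$ to $1$, so one value of $t$ makes it $p/n$. This value is a symmetric function of the errors. The replacement preserves exchangeability and $\Lambda_n$. It has rank at most one, so it preserves (E1) and (E2) by (2.1).

### 3.2. The condition on the design

**Theorem 3.2.** *Consider designs satisfying (1.2) with $H_2=0$ or $H_2=\mathbf 1\mathbf 1^\top/n$. Then $T_n\Rightarrow\mathcal N(0,1)$ under the null for all exchangeable errors satisfying* (E) *if and only if $D(H)=O(\sqrt n)$.*

*Proof.* Sufficiency is part of Theorem 3.1. For necessity we may take $H_2=0$. Under (E3), passing to $H_2=\mathbf 1\mathbf 1^\top/n$ adds $\log(1-y)+o_P(1)$ to both $-\log\Lambda_n$ and $\mu_n$, and changes $\sigma_n$ by $o(1)$.

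Suppose that $D(H)/\sqrt n\to\infty$ along a subsequence, and put $k=\lceil n/D(H)\rceil=o(\sqrt n)$. Let the rows of $\mathbf E$ be $k$ coordinate vectors drawn without replacement and $p-k$ independent standard Gaussian vectors. These errors are exchangeable. Their projection $Q$ is the identity on $k$ coordinates and a uniform projection of rank $p-k$ on the others, so (E) holds. If $T_n\Rightarrow\mathcal N(0,1)$, Lemma 2.1 with $A=H$ and Lemma 2.2 with $N=I-H$ give $1\le kD(H)/n\to0$, a contradiction. ∎

### 3.3. Errors that satisfy the conditions

**Proposition 3.1.** *Let $p/n\to y\in(0,1)$.*

*(i) Let $\mathbf E=\Gamma(\xi_{li})$, where $\Gamma$ is nonsingular and the $\xi_{li}$ are i.i.d. copies of a fixed nondegenerate variable $\xi$. Then* (E) *holds if and only if $x^3\,\mathbb P(|\xi|>x)\to0$ as $x\to\infty$ and $\mathbb E\xi=0$.*

*(ii) If the $\varepsilon_i$ are i.i.d. with a centred log-concave density, then* (E) *holds.*

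*(iii) If $\mathbf E$ satisfies* (E1) *and* (E2)*, so does $\mathbf E\operatorname{diag}(r_i)+\mathbf F$ whenever*
$$\operatorname{rank}\mathbf F+\sum_i\min\{1,(r_i-1)^2\}=o_P(\sqrt n).$$

The tail condition in (i) is also known from sample correlation matrices; see Li, Liu, Xie and Zhou (2026). In (iii), $\mathbf F$ may depend on $\mathbf E$ and its entries may have any size. It can represent $o(\sqrt n)$ outlying observations together with $o(\sqrt n)$ latent factors of arbitrary distribution. If the perturbed errors are exchangeable and Remark 3.1 applies, the test keeps its asymptotic level.

## 4. A multiple sample significance test without normality

Consider $q$ groups of sizes $n_1,\dots,n_q$, and the hypothesis that all observations have the same law. The MANOVA statistic is (1.1) with $q_2=1$, $H_2=\mathbf 1\mathbf 1^\top/n$ and
$$D(H)=\sum_{g=1}^q\frac1{n_g}-\frac{q^2}n .$$
Let $\hat{\boldsymbol\Sigma}_0$ be the covariance matrix of the pooled sample, with divisor $n$, and put
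$$d_{ij}=(\mathbf x_i-\bar{\mathbf x})^\top\hat{\boldsymbol\Sigma}_0^{-1}(\mathbf x_j-\bar{\mathbf x}),\qquad b_{2,p}=\frac1n\sum_id_{ii}^2 .$$
The quantity $b_{2,p}$ is Mardia's multivariate kurtosis.

**Proposition 4.1.** *Assume (1.2) and $\sum_g1/n_g-q^2/n=O(\sqrt n)$. Let the pooled observations be exchangeable, with $\hat{\boldsymbol\Sigma}_0$ invertible with probability tending to one. If*
$$b_{2,p}=p^2+o_P(n^{3/2})\qquad\text{and}\qquad\sum_{i\ne j}d_{ij}^4=o_P(n^5),$$
*then $T_n\Rightarrow\mathcal N(0,1)$.*

*Proof.* The centred data have row-space projection $(d_{ij}/n)$, for which $D=(b_{2,p}-p^2)/n$. Apply (2.1), Theorem 3.1 and Remark 3.1. ∎

The bound $o(\sqrt n)$ on the number of outliers is sharp even for an exactly balanced layout. Take groups of size two and $y<1/2$. Multiply each standard Gaussian error by $R$, independently with probability $c/\sqrt n$, and let $S$ be the set of affected observations. With probability tending to $1-e^{-c^2/2}$, the set $S$ contains a whole group and $|S|<p$.

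On this event, fix $n$ and let $R\to\infty$. The row space of $\mathbf E$ converges to the sum of $\mathbb R^S$ and a uniform $(p-|S|)$-dimensional subspace of $\mathbb R^{S^c}$. The limit contains a group indicator and almost surely does not contain $\mathbf 1$, so $\Lambda_n\to0$. If $R=R_n$ grows fast enough, the test at any fixed nominal level therefore has asymptotic size at least $1-e^{-c^2/2}$.

## 5. Proofs

### Proof of Proposition 2.1

Switchings were used in resolvent estimates by Bauerschmidt, Knowles and Yau (2017). The hyperbolic contraction in Step 3 follows an idea of Froese, Hasler and Spitzer (2007). Using smooth trace estimates to exclude outlying eigenvalues, as we did in §3.1, goes back to Haagerup and Thorbjørnsen (2005).

**Notation.** Take a left and a right copy of $\{1,\dots,n\}$, and join the left vertex $i$ to the right vertex $i^*=\pi(i)$. With $\Pi_{i,\pi(i)}=1$, let
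$$M=\begin{pmatrix}P&\Pi\\ \Pi^\top&Q\end{pmatrix},\qquad G=(M-z)^{-1},\qquad |z|\le5,\quad \eta=\min(1,\operatorname{Im}z)>0 .$$
In this proof $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le C_K\eta^{-m}Y$ for some absolute $m$.

For a set $S$ of one or two left vertices, let $G^S$ be the resolvent after deleting the edges $\{i,i^*\}$, $i\in S$. All diagonal entries of these resolvents lie in the compact convex set
$$\Omega=\{a:\ |a|\le1/\eta,\ \operatorname{Im}a\ge\eta^3/49\}.$$
Let $J$ have columns $e_i,e_{i^*}$ for $i\in S$, and let $\Sigma$ be block diagonal with blocks $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Put $\mathcal G=J^\top GJ$ and $\mathcal C=J^\top G^SJ$. The resolvent identity gives
$$G^SJ=GJ(I+\Sigma\mathcal C),\qquad (I-\Sigma\mathcal G)(I+\Sigma\mathcal C)=I.\tag{5.1}$$
Both factors in the second identity thus have determinants of modulus $\gtrsim1$. Also $|1-ab|\ge|a|\operatorname{Im}b\gtrsim1$ for $a,b\in\Omega$.

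For $S=\{i\}$ write $\mathcal C_i=\left(\begin{smallmatrix}a_i&c_i\\c_i&b_i\end{smallmatrix}\right)$. Then
$$G_{ii}=\frac{a_i}{(1+c_i)^2-a_ib_i}=\frac{a_i}{1-a_ib_i}+O(|c_i|).\tag{5.2}$$
Let $G_{[il]}$ be the submatrix with rows $i,i^*$ and columns $l,l^*$, and put $w_{il}=\|G_{[il]}\|_F^2$. Then $w_{il}=w_{li}$, $\sum_lw_{il}\lesssim1$ and $w_{ii}\gtrsim1$.

Call a smooth function of real coordinates *tame* if its derivatives of each fixed order are $\lesssim1$ on every ball of radius $\lesssim1$. Only finitely many orders will be used. Suppose a reciprocal $1/d$ is needed only for $|d|\ge\delta\gtrsim1$. We then replace it by $\chi(d/\delta)/d$, where $\chi$ is smooth, vanishes near $0$ and equals $1$ outside the unit disc. With this convention, (5.1) expresses $\mathcal C$ and $\mathcal G$ as tame functions of each other that preserve block diagonality.

**Step 1: switching two edges.** Let $(j,k)$ be a uniform pair of distinct indices, independent of $\pi$. From now on $S=\{j,k\}$, with coordinates ordered as $j,j^*,k,k^*$. Write $\mathcal D=\operatorname{diag}(a,b,a',b')$ for the diagonal part of $\mathcal C$.

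A superscript $\tau$ indicates that the partners of $j$ and $k$ have been exchanged. This switching preserves the law of $(\pi,j,k)$ and the matrix $G^S$. It exchanges the second and fourth coordinates of $\mathcal C$.

We claim that, for tame $\phi$,
$$\big|\mathbb E[\phi(\mathcal C)-\phi(\mathcal D)]\big|+\mathbb E|\phi(\mathcal C)-\phi(\mathcal D)|^2\lesssim1/n.\tag{5.3}$$
Let $\mathcal B$ set the two off-diagonal $2\times2$ blocks to zero. The difference $\phi(\mathcal C)-\phi(\mathcal B\mathcal C)$ is a tame function of $\mathcal G$ that vanishes on block diagonal matrices. Its second moment is therefore $\lesssim\mathbb Ew_{jk}\lesssim1/n$.

By Taylor's formula, this difference equals $O(w_{jk})$ plus a bounded number of terms $\Psi(G_{[jj]},G_{[kk]})N_{jk}$. Here $\Psi$ is tame, and $N$ is the entrywise real or imaginary part of an $n\times n$ block of $G$, with reordered indices. After a smooth cutoff, $\Psi$ has a Fourier transform of $L^1$ norm $\lesssim1$. Moreover,
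$$\Big|\sum_{j\ne k}u_jv_kN_{jk}\Big|\le2n\|N\|\qquad\text{if }|u_j|=|v_k|=1 .$$
Fourier inversion shows that each term has average $O(1/n)$ over $(j,k)$. This proves (5.3) with $\mathcal B\mathcal C$ in place of $\mathcal D$.

By switching, the same bound holds for the operation $\mathcal B'$ that keeps the blocks $\{1,4\}$ and $\{2,3\}$. Apply it to $\phi\circ\mathcal B$. Since $\mathcal B\mathcal B'\mathcal C=\mathcal D$, the claim follows.

Put $\epsilon=\|\mathcal C-\mathcal D\|_F$. Restoring one edge with the resolvent identity, and using (5.3), gives
$$|a_j-a|+|b_j-b|+|c_j|+|a_k-a'|+|b_k-b'|\lesssim\epsilon,\qquad\mathbb E\epsilon^2\lesssim1/n.\tag{5.4}$$
Two applications of the resolvent identity give $G^\tau-G=GJXJ^\top G$ with $\|X\|\lesssim1$. Since $\mathcal C_i$ is a tame function of $G_{[ii]}$,
$$\|\mathcal C_i^\tau-\mathcal C_i\|\lesssim w_{ij}+w_{ik}\qquad\text{for all }i.\tag{5.5}$$
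For $i\in\{j,k\}$ this holds simply because $w_{ii}\gtrsim1$.

We also need the spectral gap of random transpositions (Diaconis and Shahshahani, 1981). It implies, for every function $F$ of $\pi$,
$$\operatorname{Var}F\le n\,\mathbb E|F^\tau-F|^2.\tag{5.6}$$

**Step 2: an approximate equation for the diagonal.** Let $\tilde G=(P-z-\operatorname{diag}(b_i))^{-1}$, which has norm at most $1/\eta$. Let $\phi_i=\phi(a_i,b_i)$, where $\phi$ has supremum and Lipschitz constant $\lesssim1$ on $\Omega^2$. We show that
$$\mathbb E\Big|\frac1n\sum_i\phi_i(G_{ii}-\tilde G_{ii})\Big|\lesssim n^{-1/2}.\tag{5.7}$$

Put $\Phi=\operatorname{diag}(\phi_i)$ and $R_{il}=G_{il^*}+G_{il}b_l$, so that $\|R\|\lesssim1$. From $G(M-z)=I$, the upper left block of $G$ is $\tilde G-R\tilde G$. The left side of (5.7) is therefore at most
$$\mathbb E|(\tilde Ge_j)^\top\Phi Re_j|=\mathbb E|(\tilde G^\tau e_j)^\top\Phi^\tau R^\tau e_j|.$$
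By (5.1) and (5.4), both $Re_k$ and $R^\tau e_j$ are within $O(\epsilon)$, in Euclidean norm, of the left half of $G^Se_{k^*}$. We may thus replace $R^\tau e_j$ by $Re_k$.

For an $n\times n$ matrix $N$ define $[N]_{jk}=\sum_{i,l}w_{ji}|N_{il}|w_{lk}$. If $N$ depends only on $\pi$ and $\|N\|\lesssim1$, then
$$\mathbb E[N]_{jk}\lesssim n^{-2}\,\mathbb E\sum_{i,l}|N_{il}|\lesssim n^{-1/2}.\tag{5.8}$$
Split $\operatorname{diag}(b_i^\tau-b_i)=\Delta_1+\Delta_2$, where $\Delta_1$ keeps the indices with $w_{ij}\ge w_{ik}$. By (5.5), $|(\Delta_1)_{ii}|\lesssim w_{ij}$ and $|(\Delta_2)_{ii}|\lesssim w_{ik}$. The vector
$$v=(P-z-\operatorname{diag}(b_i)-\Delta_1)^{-1}e_j$$
has norm at most $1/\eta$. It equals $\tilde Gg$, where $g=e_j+\Delta_1v$ satisfies $|g_l|\lesssim w_{lj}$. Hence
$$\|\tilde G^\tau e_j-v\|=\|\tilde G^\tau\Delta_2v\|\lesssim\sum_iw_{ki}|v_i|\lesssim[\tilde G]_{kj}.$$
Using (5.5) again,
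$$|v^\top\Phi^\tau Re_k|\lesssim|g^\top\tilde G\Phi Re_k|+\sum_i|v_i|(w_{ij}+w_{ik})|R_{ik}|\lesssim[\tilde G\Phi R]_{jk}+[R]_{jk}+[\tilde G]_{kj}.$$
Now (5.8) proves (5.7).

**Step 3: concentration of $a_i$ and $b_i$.** For $\theta\in[0,1]$, the map
$$F_\theta(b)=-\Big(z-\theta+\frac{\theta(1-\theta)}{1-\theta-z-b}\Big)^{-1}$$
sends $\Omega$ into itself. Let $\theta_P=\operatorname{tr}P/n$ and $\theta_Q=\operatorname{tr}Q/n$. Brouwer's theorem gives $a_\circ,b_\circ\in\Omega$ with $a_\circ=F_{\theta_P}(b_\circ)$ and $b_\circ=F_{\theta_Q}(a_\circ)$. Define
$$\rho(u,v)=\frac{|u-v|^2}{\operatorname{Im}u\,\operatorname{Im}v}.$$
It is unchanged when $u,v$ are replaced by $-1/u,-1/v$.

Fix $i$. Let $P^{(i)}$ be $P$ without its $i$th row and column, and put
$$h=(P_{li})_{l\ne i},\qquad u=(P^{(i)}-z-\operatorname{diag}(b_l)_{l\ne i})^{-1}h,\qquad s=-P_{ii}+h^\top u .$$
The Schur complement formula gives $\tilde G_{ii}=\tilde a_i/(1-\tilde a_ib_i)$, where $\tilde a_i=-1/(z+s)\in\Omega$.

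From $P^2=P$ we get $P^{(i)}h=(1-P_{ii})h$ and $\|h\|^2=\nu_i:=P_{ii}(1-P_{ii})$. If every $b_l$ is replaced by $b_\circ$, then $u$ becomes $h/d$ with $d=1-P_{ii}-z-b_\circ$, and $\tilde a_i$ becomes $F_{P_{ii}}(b_\circ)$. Write $s_\circ$ for the resulting value of $s$. We have
$$s-s_\circ=d^{-1}\sum_lu_l(b_l-b_\circ)h_l,\qquad \operatorname{Im}s\ge\sum_l|u_l|^2\operatorname{Im}b_l .$$
Since $|d|^2\ge\eta\operatorname{Im}b_\circ$, we also have $\operatorname{Im}(z+s_\circ)\ge(\eta^2+\nu_i)\operatorname{Im}b_\circ/|d|^2$. The Cauchy–Schwarz inequality yields
$$\rho(\tilde a_i,F_{P_{ii}}(b_\circ))\le\frac1{\nu_i+\eta^2}\sum_{l\ne i}P_{il}^2\,\rho(b_l,b_\circ).\tag{5.9}$$

Call $i$ *good* if $|P_{ii}-\theta_P|\le\eta^2/4$. All but $O(\sqrt n)$ indices are good. Sum (5.9) over good $i$. The coefficient of $\rho(b_l,b_\circ)$ is at most
$$\frac{\nu_l}{\theta_P(1-\theta_P)+3\eta^2/4},$$
which is at most $1-\eta^2/2$ for good $l$ and is $\lesssim1$ otherwise. On $\Omega^2$, $\sqrt\rho$ has supremum and Lipschitz constant $\lesssim1$, and $F_\theta$ has Lipschitz constant $\lesssim1$ in $\theta$. Thus
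$$\rho(\tilde a_i,a_\circ)\le(1+\eta^2/4)\,\rho(\tilde a_i,F_{P_{ii}}(b_\circ))+O\big((P_{ii}-\theta_P)^2\big).$$
Altogether,
$$\sum_i\rho(\tilde a_i,a_\circ)\le(1-\eta^2/4)\sum_i\rho(b_i,b_\circ)+O(\sqrt n).\tag{5.10}$$

To pass from $\tilde a_i$ to $a_i$, fix $b\in\Omega$ and change variable from $u$ to $\alpha=u/(1-ub)$. Then
$$\rho(u,a_\circ)=\frac{|\alpha-a_\circ(1+b\alpha)|^2}{(\operatorname{Im}\alpha-|\alpha|^2\operatorname{Im}b)\operatorname{Im}a_\circ}.$$
This is the squared modulus of an affine function divided by a concave function. It is therefore convex in $\alpha$ on the disc where the denominator is positive. The tangent inequality gives
$$\rho(a_i,a_\circ)\le\rho(\tilde a_i,a_\circ)+\operatorname{Re}\Big\{\phi(a_i,b_i)\Big(\frac{a_i}{1-a_ib_i}-\tilde G_{ii}\Big)\Big\},$$
where $\phi(u,b)=2(1-ub)^2\partial_u\rho(u,a_\circ)$ and $\partial_u$ is the Wirtinger derivative. By (5.2), (5.4) and (5.7), the last term has expected average $O(n^{-1/2})$.

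Put $V_a=\mathbb E\rho(a_j,a_\circ)$ and $V_b=\mathbb E\rho(b_j,b_\circ)$. Then (5.10) gives $V_a\le(1-\eta^2/4)V_b+O(n^{-1/2})$. Exchanging left and right gives the same inequality with $V_a$ and $V_b$ exchanged. Hence $V_a+V_b\lesssim n^{-1/2}$.

The averages $n^{-1}\sum_i|a_i-a_\circ|^2$ and $n^{-1}\sum_i|b_i-b_\circ|^2$ thus have means $O(n^{-1/2})$. Their variances are $O(1/n)$ by (5.5) and (5.6). It follows that $\mathbb E|a_j-a_\circ|^2|b_k-b_\circ|^2\lesssim1/n$, and then $\mathbb E|a-a_\circ|^2|b'-b_\circ|^2\lesssim1/n$ by (5.4). The law of $(a,b,a',b')$ is invariant under $b\leftrightarrow b'$ and under $(a,b)\leftrightarrow(a',b')$. Therefore
$$\kappa=(a-a')(b-b')\quad\text{satisfies}\quad\mathbb E|\kappa|^2\lesssim1/n.\tag{5.11}$$

**Step 4: the variance and a scalar equation.** Put $d_0=(1-ab)(1-a'b')$. Switching changes $\kappa$ to $-\kappa$ and $d_0$ to $d_0+\kappa$. Let $\Sigma'$ be the matrix of the switched matching on $j,j^*,k,k^*$. Then
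$$\mathcal R(z):=\frac{\det(M^\tau-z)}{\det(M-z)}=\frac{\det(I+\Sigma'\mathcal C)}{\det(I+\Sigma\mathcal C)}=1+\frac\kappa{d_0}+O(\epsilon).$$
So $\mathbb E|\mathcal R-1|^2\lesssim1/n$. For $|z|\le4$, Cauchy's formula on a circle of radius $\eta/2$ gives $\mathbb E|\partial_z\mathcal R|^2\lesssim1/n$. Moreover $|\mathcal R|\gtrsim1$ and $\operatorname{tr}G^\tau-\operatorname{tr}G=-\partial_z\mathcal R/\mathcal R$. By (5.6),
$$\operatorname{Var}(\operatorname{tr}G)\lesssim1.\tag{5.12}$$

Let $\alpha,\beta,\gamma$ be the averages over $i$ of $G_{ii}$, $G_{i^*i^*}$ and $G_{ii^*}$. Apply (5.3) to $G_{jj}G_{k^*k^*}+G_{jj^*}(1-G_{kk^*})$, regarded as a function of $\mathcal C$. This gives
$$\mathbb E[\alpha\beta+\gamma(1-\gamma)]=\mathbb E\frac{ab'-ab}{d_0}+O(1/n).$$
Symmetrising first in $j,k$ and then under switching,
$$\mathbb E\frac{ab'-ab}{d_0}=-\frac12\,\mathbb E\frac\kappa{d_0}=-\frac14\,\mathbb E\frac{\kappa^2}{d_0(d_0+\kappa)}.$$
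The term linear in $\kappa$ has cancelled, and (5.11) yields
$$\mathbb E[\alpha\beta+\gamma(1-\gamma)]=O(1/n).\tag{5.13}$$

**Step 5: conclusion.** Relabel the right vertices so that $\Pi=I$ and $Q$ becomes $Q^\pi$. Put
$$L=P+Q^\pi-I,\qquad N=P-Q^\pi,\qquad \zeta=z-\tfrac12,\qquad \omega=z^2-z-1,\qquad t=\omega^2,$$
and let $X=(L^2-t)^{-1}$ and $r=n^{-1}\operatorname{tr}X$. The polynomials $\zeta$, $\omega$ and $1-t$ in $z$ have only real roots, so their moduli are $\gtrsim1$.

We have $LN=-NL$ and $L^2+N^2=I$. Hence $\operatorname{tr}(NLX)=\operatorname{tr}(LN^2X)=\operatorname{tr}(NL^2X)=0$, and consequently
$$\ell:=\frac{\operatorname{tr}LX}n=\frac{\theta_P+\theta_Q-1}{1-t},\qquad \nu:=\frac{\operatorname{tr}NX}n=\frac{\theta_Q-\theta_P}t .$$
Since $(M-z)(M+z-1)=\left(\begin{smallmatrix}-\omega&L\\L&-\omega\end{smallmatrix}\right)$, we get $G=(M+z-1)\left(\begin{smallmatrix}\omega X&LX\\LX&\omega X\end{smallmatrix}\right)$. Taking traces of the blocks,
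$$\alpha,\beta=\omega\zeta r+(1+\tfrac\omega2)\ell\pm\tfrac\omega2\nu,\qquad \gamma=\tfrac12+\zeta\ell+\omega(1+\tfrac\omega2)r .$$
As $\zeta^2-(1+\omega/2)^2=(1-t)/4$, it follows that
$$4[\alpha\beta+\gamma(1-\gamma)]=(1-t)(tr^2-\ell^2)+1-t\nu^2 .$$

The numbers $\ell$ and $\nu$ depend on the projections only through their ranks. Thus (5.12) gives $\operatorname{Var}(nr)\lesssim1$. If $\hat r$ is the analogue of $r$ for $\hat Q$, then (5.13) gives $(\mathbb Er)^2-(\mathbb E\hat r)^2=O(1/n)$.

Every $t$ with $|t|\le3$ and $\operatorname{Im}t>0$ arises from some $z$ with $|z|\le4$ and $\operatorname{Im}z\ge c\operatorname{Im}t$. Both $r$ and $\hat r$ then have imaginary part at least $\operatorname{Im}t/16$. Dividing by $\mathbb Er+\mathbb E\hat r$, we obtain
$$\mathbb E|nr-n\mathbb E\hat r|\le C_K|\operatorname{Im}t|^{-m_0}$$
for an absolute $m_0$. By conjugation this also holds for $\operatorname{Im}t<0$.

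The Helffer–Sjöstrand formula writes $f(\lambda)$ as the integral of $(\lambda-t)^{-1}$ over $[-1,2]\times[-1,1]$ against a density bounded by $C\|f\|_{C^{m_0+1}}|\operatorname{Im}t|^{m_0}$. This proves the required bound for $\operatorname{tr}f(L^2)$. Finally, $L^2$ equals $Q^\pi PQ^\pi$ on the range of $Q^\pi$ and $(I-Q^\pi)(I-P)(I-Q^\pi)$ on its kernel. Hence
$$\operatorname{tr}f(L^2)=2\mathcal L(f;P,Q^\pi)+n(\theta_P-\theta_Q)f(0)+n(1-\theta_P-\theta_Q)f(1),$$
and the proposition follows. ∎

### Proof of Theorem 2.1

It suffices to consider arbitrary sequences $Q,\hat Q\in\mathcal Q_n(\delta_n)$. Suppose a polynomial $h$ is within $\delta$ of $f_a$ in $C^m$. By Proposition 2.1, the statistics of $f_a-h$ for $Q^\pi$ and for $\hat Q^\pi$ are within $C\delta$, in $L^1$, of the same constant. We may therefore assume that $f_1$ and $f_2$ are polynomials.

Put $A_a=P_a-(\operatorname{tr}P_a/n)I$, $B=Q-(p/n)I$ and $X_{a,k}=\operatorname{tr}(A_aB^\pi)^k$. Expanding the product and using induction on $k$ shows that $\operatorname{tr}(P_aQ^\pi)^k$ is a constant plus a linear combination of $X_{a,1},\dots,X_{a,k}$. The coefficients are bounded, and both they and the constant depend only on $n$ and the ranks. So it is enough to compare the joint laws of the $X_{a,k}$. We use an expansion in injective graph sums, as in Au et al. (2021).

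Let $\mathsf G$ be a multigraph with $v$ vertices, none isolated, whose edges carry symmetric matrices of norm at most one. Let $S(\mathsf G)$ be the sum, over all maps from the vertices to $\{1,\dots,n\}$, of the product of the corresponding entries. Put $s(\mathsf G)=n^{-v/2}S(\mathsf G)$, which is multiplicative over components.

For connected $\mathsf G$, Mingo and Speicher (2012, Theorem 6) prove that $|S(\mathsf G)|\le n$ if there is no bridge. Otherwise $|S(\mathsf G)|\le n^{l/2}$, where $l$ is the number of leaves in the tree of two-edge-connected components. We apply this to connected graphs labelled by the $A_a$ only, or by $B$ only.

- If $v\ge3$, the exponent is at most $(v-1)/2$, so $s(\mathsf G)\to0$.
- If $v=1$, a single loop gives $0$. Two or more loops give $O(1)$ for the $A_a$ and $o(1)$ for $B$, by the bounds on $D$.
- If $v=2$, then $|s(\mathsf G)|\le1$. For $B$ we have $S(\mathsf G)=\sum_{i,j}B_{ii}^{u}B_{ij}^eB_{jj}^{u'}$ with $e\ge1$. If $u+u'\ge1$, this is at most $\sqrt{nD(Q)}=o(n)$ in modulus, because Hadamard powers of $B$ have norm at most one. If $u=u'=0$, it is $o(n)$ for $e=1$, and $ny(1-y)+o(n)$ for $e=2$. For $e\ge3$ it is bounded by $(\sum B_{ij}^2\sum B_{ij}^4)^{1/2}=o(n)$.

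Thus $s(\mathsf G)$ is always bounded. For $B$ it has a limit depending only on $\mathsf G$ and $y$, and this limit vanishes unless $\mathsf G$ is a disjoint union of double edges. Identifying vertices lowers $v$. By Möbius inversion, restricting the sum to injective maps therefore changes $s(\mathsf G)$ by $o(1)$.

A product of variables $X_{a,k}$ is a graph sum over disjoint cycles with alternating edges. Group its terms by the partition $\mathcal P$ that records equal indices. Let $\mathsf G^A_{\mathcal P}$ and $\mathsf G^B_{\mathcal P}$ be the quotient graphs formed by the two kinds of edges. Averaging over $\pi$ gives
$$\mathbb E\prod_lX_{a_l,k_l}=\sum_{\mathcal P}s(\mathsf G^A_{\mathcal P})\,s(\mathsf G^B_{\mathcal P})+o(1).$$
All joint moments are therefore bounded, and they agree for $Q$ and $\hat Q$ up to $o(1)$.

In a term that does not tend to zero, $\mathsf G^B_{\mathcal P}$ consists of double edges, so $\mathcal P$ is a pairing. Then $\mathsf G^A_{\mathcal P}$ is 2-regular and must also consist of double edges. The pairing is thus an automorphism of the union of cycles that preserves the two kinds of edges. For $e$ cycles of length $2k$ there are at most $e!(2k)^e$ such automorphisms, so
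$$\limsup|\mathbb EX_{a,k}^e|\le e!(2k)^e .$$
Every subsequential limit law is consequently determined by its moments, and is the same for $Q$ and $\hat Q$. ∎

### Proof of Lemma 2.1

Take a basis of the range of $W$. Then $\det(I-AW)$ is the Gram determinant of its image under $I-A$, divided by its own Gram determinant. Adding a Gaussian vector $g$ to an $l$-dimensional space $\mathcal W$ multiplies this ratio by
$$\operatorname{dist}^2(g,\mathcal W+\operatorname{ran}A)\big/\operatorname{dist}^2(g,\mathcal W).$$
As long as the ratio is nonzero, this factor is conditionally $\mathrm{Beta}((n-r-l)/2,\,r/2)$. Let $\beta_l$ be independent variables with these laws, independent of $(A,V)$. Then
$$\det(I-AW)\overset d=\det(I-AV)\prod_{l=k}^{s-1}\beta_l .$$
For $k=0$ this is the normal-theory law of $\Lambda_n$, which is symmetric in $r,s$ by rotation invariance.

Each $\log\beta_l$ has mean $\log\frac{n-r-l}{n-l}+O(1/n)$ and variance $O(1/n)$. Thus
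$$\sum_{l<k}\log\beta_l=\log\Big\{\binom{n-r}k\Big/\binom nk\Big\}+o_P(1).$$
Write $Y=\det(I-AV)\binom nk/\binom{n-r}k$. The standardised statistic has the law of $-\sigma_n^{-1}\log Y$ plus an independent variable that converges to $\mathcal N(0,1)$. Dividing characteristic functions gives $\log Y=o_P(1)$. ∎

### Proof of Lemma 2.2

Reveal the elements $i_1,\dots,i_k$ of $S$ in random order, and let $S_l=\{i_1,\dots,i_l\}$. Let $N_l$ project onto the vectors in the range of $N$ that vanish on $S_l$. Put
$$Y_l=\det N[S_l]\binom nl\Big/\binom ml,\qquad \theta_l=\frac{m-l}{n-l},\qquad \Delta_l=\sum_{i\notin S_l}\big((N_l)_{ii}-\theta_l\big)^2 .$$
If $Y_l>0$, then $N_l$ has rank $m-l$ and $Y_{l+1}/Y_l=(N_l)_{i_{l+1}i_{l+1}}/\theta_l$. This ratio is bounded and has conditional mean one. Hence $(Y_l)$ is a nonnegative martingale with $Y_0=1$. The hypothesis implies $Y_k\to1$ in $L^1$, and Doob's inequality gives $\max_l|Y_l-1|=o_P(1)$.

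Let $\vartheta$ be the first $l$ with $|Y_l-1|>1/2$, or $k$ if there is none. Then $\mathbb P(\vartheta=k)\to1$. Since $Y_\vartheta$ is bounded,
$$\frac1{4n}\,\mathbb E\sum_{l<\vartheta}\Delta_l\le\mathbb E(Y_\vartheta-1)^2\to0 .$$
Also $\|N-N_l\|_F^2\le l$, so $D(N)\le3l+2\Delta_l$. Summing over $l<k$ proves the first assertion.

If $kD(N)/n=o_P(1)$, Markov's inequality given $N$ shows that $\max_{i\in S}|N_{ii}-m/n|=o_P(1)$. For $j=i_{l+1}$ and $i\in S_l$,
$$N_{ij}^2\le N_{jj}-(N_l)_{jj}=N_{jj}-\theta_lY_{l+1}/Y_l .$$
The right side is $o_P(1)$ uniformly in $l$. ∎

### Proof of Proposition 3.1

**A sufficient condition.** A nonsingular linear transformation of the errors does not change $Q$. Let the $\varepsilon_i$ be i.i.d. with mean zero and identity covariance. We show that (E) follows from three properties:

- (a) the variables $(u^\top\varepsilon_1)^2$, for $\|u\|=1$ and all $n$, are uniformly integrable;
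- (b) $\sup_{0\preceq A\preceq I}\mathbb E\min\{1,n^{-2}(\varepsilon_1^\top A\varepsilon_1-\operatorname{tr}A)^2\}=o(n^{-1/2})$;
- (c) for some $c,\delta>0$, $\mathbb P\big(\sum_{i\le(1-\delta)n}\varepsilon_i\varepsilon_i^\top\succeq cnI\big)\to1$.

Let $S=\mathbf E\mathbf E^\top$, and let $S_i$ and $S_{ij}$ omit the indicated observations. Split the sample into boundedly many blocks of size at most $\delta n/2$, and apply (c) with each pair of blocks removed. With probability tending to one, all $S_{ij}\succeq cnI$. This gives (E0), and the pointwise bounds below refer to this event.

We have $Q_{ii}=s_i/(1+s_i)$ with $s_i=\varepsilon_i^\top S_i^{-1}\varepsilon_i$, and $|\operatorname{tr}S_i^{-1}-\operatorname{tr}S^{-1}|\le1/(cn)$. Hence
$$D(Q)\le2\sum_i\min\{1,(s_i-\operatorname{tr}S_i^{-1})^2\}+O(1/n).$$
Conditioning the $i$th term on $S_i$ and using (b) proves (E1).

Next, $|Q_{12}|\le\min\{1,|\varepsilon_1^\top S_{12}^{-1}\varepsilon_2|\}$. Put
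$$Z=n(\varepsilon_1^\top S_{12}^{-1}\varepsilon_2)^2\,\mathbf 1\{S_{12}\succeq cnI\}.$$
Then $Z\le c^{-2}n^{-1}\|\varepsilon_2\|^2(u^\top\varepsilon_1)^2$ for a unit vector $u$ independent of $\varepsilon_1$. By (a), $Z$ is uniformly integrable. Therefore
$$n\,\mathbb E\min(1,Z^2/n^2)\le\mathbb E[Z\min(1,Z/n)]\to0,$$
which proves (E2).

For (E3), let $h_i=S_i^{-1}\sum_{l\ne i}\varepsilon_l$ if $S_i\succeq cnI$, and $h_i=0$ otherwise. Define $h_{12}$ likewise, omitting two observations. These vectors have squared norm at most $1/c$. On the event above,
$$\sum_{l\ne i}Q_{il}=(1-Q_{ii})\,\varepsilon_i^\top h_i,\qquad h_1-h_{12}=S_1^{-1}\varepsilon_2(1-\varepsilon_2^\top h_{12}).$$
The second identity and bounded convergence give $\mathbb E\|h_1-h_{12}\|^2\to0$. Since $\mathbb E(\varepsilon_1^\top h_{12})(\varepsilon_2^\top h_{12})=0$, we get $\mathbb E(\varepsilon_1^\top h_1)(\varepsilon_2^\top h_2)\to0$. As $\mathbb E(\varepsilon_i^\top h_i)^2\le1/c$, it follows that $\sum_i\varepsilon_i^\top h_i=o_P(n)$. By (E1) and the Cauchy–Schwarz inequality, replacing $Q_{ii}$ by $p/n$ in the first identity changes its sum over $i$ by $o_P(n)$. This proves (E3).

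**Part (ii) and sufficiency in (i).** Chafaï and Tikhomirov (2018, Propositions 1.3 and 1.4, Corollary 1.6) treat isotropic log-concave vectors and vectors with i.i.d. standardised coordinates. In both cases they prove (a). They also prove that the least eigenvalue of the sample covariance matrix converges in probability to $(1-\sqrt{y'})^2$ when the dimension ratio tends to $y'\in(0,1)$. This gives (c).

An isotropic log-concave law has Poincaré constant $O(\log p)$ (Klartag, 2023). Thus $\operatorname{Var}(\varepsilon_1^\top A\varepsilon_1)=O(n\log n)$, and (b) holds.

In (i), normalise $\mathbb E\xi^2=1$ and let $\tilde\xi=\xi\mathbf 1\{|\xi|\le\sqrt n\}$. Truncation changes $\varepsilon_1$ with probability $o(n^{-1/2})$. Moreover,
$$\mathbb E\tilde\xi=o(n^{-1}),\qquad\mathbb E\tilde\xi^2=1-o(n^{-1/2}),\qquad\mathbb E\tilde\xi^4=o(n^{1/2}).$$
Expanding the square gives $\mathbb E(\tilde\varepsilon_1^\top A\tilde\varepsilon_1-\operatorname{tr}A)^2\le Cn\,\mathbb E\tilde\xi^4+o(n)=o(n^{3/2})$, so (b) holds again.

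**Necessity in (i).** As in Li, Pan and Zhou (2026), we look for rows dominated by one entry. Choose $\delta>0$ such that $\theta=1/(1+\delta)>\max(y,1/2)$. Let
$$u_n=\mathbb P\Big(\max_i\xi_{1i}^2>\theta\sum_i\xi_{1i}^2\Big).$$
Such an entry in column $i$ of any row forces $Q_{ii}>\theta$. The rows are independent and the position of the entry is uniform. If $u_n\ge c/\sqrt n$ along a subsequence, then at least $c'\sqrt n$ columns are affected with probability tending to one, contradicting (E1). Hence $u_n=o(n^{-1/2})$.

Put $V(x)=\mathbb E\min(\xi^2,x^2)$ and $n=\lfloor\delta x^2/(2V(x))\rfloor$, which tends to infinity with $x$. Markov's inequality for the truncated squares gives $\mathbb P(\sum_{i=2}^n\xi_{1i}^2>\delta x^2)\le1/2$. Thus $u_n\ge n\,\mathbb P(|\xi|>x)/2$, and
$$\mathbb P(|\xi|>x)=o\big(V(x)^{3/2}x^{-3}\big).$$
Since $V'(x)=2x\,\mathbb P(|\xi|>x)$ almost everywhere, $(V^{-1/2})'=o(x^{-2})$. If $V$ were unbounded, integration would give $V(x)^{-1/2}=o(1/x)$, contradicting $V(x)\le x^2$. So $V$ is bounded and the tail condition follows.

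The average of the rows of $(\xi_{li})$ is then at distance $O_P(1)$ from $(\mathbb E\xi)\mathbf 1$. If $\mathbb E\xi\ne0$, this gives $\mathbf 1^\top Q\mathbf 1=n-O_P(1)$, contradicting (E3).

**Part (iii).** Absorb the changes to columns with $|r_i-1|>1/2$ into $\mathbf F$, so that $R=\operatorname{diag}(r_i)$ may be assumed invertible. The row-space projection $\hat Q$ of $\mathbf ER$ has the same rank as $Q$ and satisfies $(I-\hat Q)RQ=0$. Hence
$$\|Q-\hat Q\|_F^2=2\|(I-\hat Q)Q\|_F^2\le2\|I-R\|_F^2=o_P(\sqrt n).$$
Apply (2.1) first to this change and then to the addition of $\mathbf F$. ∎

## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

Au, B., Cébron, G., Dahlqvist, A., Gabriel, F. and Male, C. (2021). Freeness over the diagonal for large random matrices. *Ann. Probab.* 49. arXiv:1805.07045.

Bai, Z., Jiang, D., Yao, J. and Zheng, S. (2013). Testing linear hypotheses in high-dimensional regressions. *Statistics* 47. arXiv:1206.0867.

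Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* 6.

Bauerschmidt, R., Knowles, A. and Yau, H.-T. (2017). Local semicircle law for random regular graphs. *Comm. Pure Appl. Math.* 70.

Box, G. E. P. and Watson, G. S. (1962). Robustness to non-normality of regression tests. *Biometrika* 49.

Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170. arXiv:1509.02231.

Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57.

Dörnemann, N. (2023). Likelihood ratio tests under model misspecification in high dimensions. *J. Multivariate Anal.* 193. arXiv:2203.05423.

Froese, R., Hasler, D. and Spitzer, W. (2007). Absolutely continuous spectrum for the Anderson model on a tree: a geometric proof of Klein's theorem. *Comm. Math. Phys.* 269.

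Haagerup, U. and Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162.

He, Y., Jiang, T., Wen, J. and Xu, G. (2021). Likelihood ratio test in multivariate linear regression: from low to high dimension. *Statist. Sinica* 31. arXiv:1812.06894.

Imbert, A. (2026). Convergence rate of the diagonal-valued Cauchy-transform for permutation invariant random matrices. arXiv:2603.02068.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.

Li, H., Aue, A. and Paul, D. (2020). High-dimensional general linear hypothesis tests via non-linear spectral shrinkage. *Bernoulli* 26. arXiv:1810.02043.

Li, Y., Liu, Z., Xie, J. and Zhou, W. (2026). The logarithmic law of sample correlation matrices. arXiv:2603.19800.

Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

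Mardia, K. V. (1971). The effect of nonnormality on some multivariate tests and robustness to nonnormality in the linear model. *Biometrika* 58.

Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262. arXiv:0909.4277.

Zheng, S. (2012). Central limit theorems for linear spectral statistics of large dimensional $F$-matrices. *Ann. Inst. Henri Poincaré Probab. Stat.* 48.
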